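\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mc}{\textsc{max}-$(1,\tau)$-\textsc{center}}

\title{Binary 1-Center with Missing Entries near the Majority Threshold:\\ Tight Approximation under Unique Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of choosing one binary center that covers as many input strings as possible, where a string may have missing entries and is covered if it agrees with the center on at least a $\tau$-fraction of its revealed entries. For $0<\tau\le\frac12$, Dargaj, Filos-Ratsikas and Goldberg give a $2$-approximation and prove APX-hardness. Assuming the Unique Games Conjecture, we determine exactly how far the factor $2$ can be lowered when $\tau<\frac12$ is sufficiently close to $\frac12$. If $M$ is the largest odd integer below $1/(1-2\tau)$, it is NP-hard to beat the factor $2M/(M+1)$, and a randomized polynomial-time algorithm attains it. The hardness comes from a known gap for majority constraints; our main contribution is to show that this bound is exact. We also prove, without the conjecture, that for $\tau$ close to $\frac12$ it is NP-hard to cover more than a $\frac12+3\sqrt{1-2\tau}$ fraction of the strings even when one center covers them all. This is tight up to the constant $3$.
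\end{abstract}

\section{Introduction}

We consider a covering problem on $n$ binary strings of length $m$, in which some entries may be missing. A complete string, called a \emph{center}, \emph{covers} an input string if it matches at least a $\tau$-fraction of the entries that the input string reveals. The goal is to find a center that covers the largest number of strings. This is the single-center case of the \emph{binary $k$-center problem under a hard threshold}, introduced by \citet{DFG}.

\paragraph{Delegated Voting.} In the motivating application, a string records the opinions of a voter on the issues that she cares about, and the center is the platform of a delegate. The voter delegates if the platform agrees with her often enough. The threshold $\tau=\frac12$ is the majority agreement rule of \citet{Ama}, and slightly smaller thresholds describe voters who tolerate a little more disagreement.

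\paragraph{The Factor of Two.} For $\tau\le\frac12$, a center and its complement together cover every string, so the better of the two is a $2$-approximation. \citet{DFG} make this observation and leave any improvement open. For complete strings and $\tau<\frac12$ they solve the problem exactly. With missing entries they prove APX-hardness, which places the best possible factor somewhere in $(1,2]$. We locate it for thresholds close to $\frac12$, under the Unique Games Conjecture (UGC) of \citet{Khot}.

\subsection{Our Contributions}

The threshold $\tau$ is a fixed rational number, and $m_i$ denotes the number of entries revealed by the string $x_i$.

\begin{tcolorbox}[colback=gray!8,colframe=gray!50,boxrule=0.6pt,arc=3mm]
\begin{problem}[\mc]
\mbox{}\\
\emph{\textbf{Input:}} $n$ strings $x_1,\dots,x_n\in\{0,1,\star\}^m$.\\
\emph{\textbf{Output:}} a center $y\in\{0,1\}^m$ that maximizes the number of indices $i$ for which $y$ matches at least $\tau m_i$ revealed entries of $x_i$.
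\end{problem}
\end{tcolorbox}

We write $\OPT$ for this maximum. A $\rho$-approximation covers at least $\OPT/\rho$ strings.

\begin{theorem}\label{thm:main}
Let $M$ be a sufficiently large odd integer, and consider \mc{} in either of the following settings:
\begin{itemize}
\item[\textup{(A)}] $\frac{M-1}{2M}<\tau\le\frac{M+1}{2M+4}$, and strings may reveal any number of entries;
\item[\textup{(B)}] $\tau=\frac12$, and every string reveals at most $M+1$ entries.
\end{itemize}
Assuming the UGC, it is NP-hard to approximate the problem within any constant factor below $\frac{2M}{M+1}$; the assumption is not needed if $M+1$ is a power of two. Conversely, a randomized polynomial-time algorithm finds a $\frac{2M}{M+1}$-approximation with high probability.
\end{theorem}

The intervals in (A) partition the thresholds just below $\frac12$. Hence, assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the optimal factor there is a step function of $\tau$, with infinitely many jumps accumulating at $\frac12$. A proof of the UGC has been announced by \citet{UGT}. The required size of $M$ is an absolute constant, but a very large one.

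Our second result concerns \emph{fully coverable} instances, those with $\OPT=n$, and does not use the UGC.

\begin{theorem}\label{thm:full}
Let $\epsilon=1-2\tau\in(0,\frac1{36})$. It is NP-hard to distinguish fully coverable instances of \mc{} from instances with $\OPT\le(\frac12+3\sqrt\epsilon)n$. On fully coverable instances, a center covering at least $(\frac12+c\sqrt\epsilon)n$ strings can be found in polynomial time, where $c>0$ is an absolute constant.
\end{theorem}

Most of the technical work goes into the algorithm of Theorem~\ref{thm:main}. If the probability of covering a string were linear in the biases given by a relaxation, a short calculation would give the right factor. An exact factor, however, leaves no room for the error caused by the nonlinear terms. We compare roundings at several scales, so that this error is either tiny or absorbed by slack in the relaxation. The tiny part is bounded by the squared biases. If these are large, an identity for the cubic part of the majority function yields a different good center. Correlated Gaussian noise prevents long strings from cancelling the gain.

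\subsection{Discussion and Related Work}

The closest work is that of \citet{CHIS} on majority constraints of one odd arity $M$. Building on \citet{AM}, they prove the gap stated in Theorem~\ref{thm:chis}. The lower bound in Theorem~\ref{thm:main} is a direct translation of that gap and of a theorem of \citet{Chan}. They also show that, for fixed $\beta>0$ and large $M$, rounding a linear program beats $\frac12$ by order $M^{-1/2}$ on instances of value $1-\frac{1-\beta}{M+1}$. This determines the factor for a single arity up to $o(1/M)$, whereas the jumps in Theorem~\ref{thm:main} have height $\Theta(1/M^2)$. To our knowledge, the exact factor for majority constraints was previously known only for $M=3$ \citep{Zwick}; setting (B) gives it for all large odd $M$.

In setting (A), strings of all lengths occur together. Mixing arities can change the answer: under the UGC, \textsc{Max NAE-Sat} is strictly harder to approximate than its restriction to any one clause length \citep{BHPZ}. Theorem~\ref{thm:main} shows that this does not happen here.

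Several ingredients come from elsewhere. Our combination of scales is Richardson extrapolation. Rounding schemes that exploit the product of a bias and a pairwise correlation appear in the work of \citet{HP} on beating a random assignment for threshold predicates. The reduction for Theorem~\ref{thm:full} takes signed sums of equations, as in the hardness of learning halfspaces \citep{GR}. For majority constraints, \citet{CHIS} obtained a gap of the same order under the UGC and with imperfect completeness.

\section{Technical Prerequisites}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. A bar denotes an average over the $n$ strings.

\subsection{Strings as Constraints}

We use the alphabet $\{-1,1\}$, write $\epsilon=1-2\tau$, and discard strings that reveal nothing. For $z\in\mathbb{R}^m$, let $z^{(i)}\in\mathbb{R}^{m_i}$ list the products $x_{i,j}z_j$ over the positions $j$ revealed by $x_i$. A center $y$ covers $x_i$ if and only if the entries of $y^{(i)}$ sum to at least $-\epsilon m_i$.

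In this subsection $M$ is any odd positive integer, and we are in setting (A) or (B). Note that (A) means $\frac1{M+2}\le\epsilon<\frac1M$.

\begin{definition}
The string $x_i$ is \emph{strict} if $m_i$ is odd and $m_i\le M$, and \emph{lenient} otherwise. Its \emph{bonus} $B_i\ge0$ is defined by the condition that a uniformly random center covers it with probability $\frac12(1+B_i)$.
\end{definition}

A strict string is covered exactly when the sum is at least $1$, so its bonus is zero.

\begin{observation}\label{obs:bonus}
A lenient string with $m_i=L$ satisfies $B_i\ge c\max\{L^{-1/2},\min(1,\epsilon\sqrt L)\}$. In particular, $B_i\ge cM^{-1/2}$.
\end{observation}
\begin{proof}
By symmetry, $B_i$ is the probability that a sum of $L$ random signs lies in $[-\epsilon L,\epsilon L]$. This interval contains $0$, and it contains $1$ if $L$ is odd, since then $L\ge M+2\ge1/\epsilon$. It therefore contains at least $\max\{1,\frac12\min(\epsilon L,\sqrt L)\}$ integers that have the parity of $L$ and absolute value at most $\sqrt L$. Each has probability at least $c/\sqrt L$. For the last claim, either $L\le M+1$ or $\epsilon\sqrt L\ge(M+2)^{-1/2}$.
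\end{proof}

\subsection{The Majority Polynomial}

Let $f_L$ be the multilinear polynomial that equals $\sgn(z_1+\dots+z_L)$ on $\{-1,1\}^L$, where $\sgn0=0$. It is odd and satisfies $|f_L|\le1$ on $[-1,1]^L$. We can write $f_L=\sum_{j\text{ odd}}\hat f_L(j)e_j$, where $e_j$ is the $j$-th elementary symmetric polynomial and $|\hat f_L(j)|\le1$.

Let $\ell$ be the smallest odd integer with $\ell\ge L$. The linear coefficient is $a_L=\hat f_L(1)=2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}$. We use the standard facts
\begin{equation}\label{eq:coeffs}
\frac1{2\sqrt L}\le a_L\le\frac1{\sqrt L},\qquad\text{and for odd $L\ge3$,}\qquad a_{L-2}=\frac{L-1}{L-2}\,a_L,\quad \hat f_L(3)=-\frac{a_L}{L-2}.
\end{equation}
With $w(u)=(1+u^2)^{-(\ell+1)/2}$, every $z\in[-1,1]^L$ satisfies
\begin{equation}\label{eq:integral}
f_L(z)=\frac1\pi\int_{\mathbb{R}}\frac{w(u)}u\,\operatorname{Im}\prod_{k=1}^L(1+\im z_ku)\,du.
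\end{equation}
For odd $L$, this follows from the identity $\sgn S=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\sin S\vartheta}{\sin\vartheta}\,d\vartheta$ for odd integers $S$: take expectations over independent signs with means $z_k$, and substitute $u=\tan\vartheta$. For even $L$, use $f_L(z)=f_{L+1}(z,0)$.

Define $F(z)=\frac1n\sum_if_{m_i}(z^{(i)})$.

\begin{observation}\label{obs:round}
Given a rational $z\in[-1,1]^m$, we can compute in polynomial time a center that covers at least a $\frac12(1+\max\{|F(z)|,\bar B\})$ fraction of the strings.
\end{observation}
\begin{proof}
The indicator that $y$ covers $x_i$ is at least $\frac12(1+f_{m_i}(y^{(i)}))$. Hence one of the product distributions with means $z$, $-z$ and $0$ achieves the bound in expectation. Coverage probabilities under product distributions can be computed by dynamic programming, so the method of conditional expectations applies.
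\end{proof}

\subsection{Hardness and Rounding Theorems}

In the following statements, each constraint involves distinct variables, and constraints may be repeated.

\begin{theorem}[\citealp{CHIS}]\label{thm:chis}
Assume the UGC, and let $M\ge3$ be odd and $\eta>0$. Given a list of majority constraints on $M$ literals each, it is NP-hard to distinguish whether some assignment satisfies at least a $\frac M{M+1}-\eta$ fraction of them, or every assignment satisfies at most a $\frac12+\eta$ fraction.
\end{theorem}

If $M+1$ is a power of two, the conjecture can be dropped. \citet{Chan} shows that, given a list of $M$-tuples of literals, it is NP-hard to distinguish whether some assignment turns a $1-\eta$ fraction of them into words of the Hadamard code of length $M$, or every assignment makes a random tuple $\eta$-close to uniform. Of the $M+1$ codewords, $M$ have sum $-1$. Replacing each tuple by its coordinatewise products with all the negated codewords gives the gap above.

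\begin{theorem}[\citealp{Has}]\label{thm:split}
Given a list of four-element sets, it is NP-hard to distinguish whether some $2$-coloring leaves no set monochromatic, or every $2$-coloring leaves at least a tenth of them monochromatic.
\end{theorem}

\begin{theorem}[Algorithmic Grothendieck inequality, \citealp{AN}]\label{thm:an}
Given a rational $m\times m$ matrix $H$, one can find in polynomial time $\xi,\xi'\in\{-1,1\}^m$ such that $\xi^\top H\xi'\ge c\sum_{j,k}H_{jk}\langle u_j,v_k\rangle$ for all unit vectors $u_j,v_k$.
\end{theorem}

\section{Approximability of \texorpdfstring{\mc}{max-(1,tau)-center}}

We now prove Theorem~\ref{thm:main}. For the lower bound, turn each majority constraint of Theorem~\ref{thm:chis} into a string that reveals its $M$ variables, with the signs of its literals. This string is strict, so it is covered exactly when the constraint is satisfied. The ratio of the two cases tends to $\frac{2M}{M+1}$ as $\eta\to0$.

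The rest of the section gives the matching algorithm. All inequalities assume that $M$ is sufficiently large.

\subsection{Linearizing Majority}

\begin{definition}
Let $d=2000$. For a function $h$, define
\[
\cR h(z)=\sum_{j=1}^d(-1)^{j-1}\binom dj\,j^{-1/2}\,h(\sqrt j\,z).
\]
Let $V$ be a chi-squared variable with $\ell$ degrees of freedom, and define
\[
\omega_L(v)=\E\big(1-e^{-v^2/(2V)}\big)^d,\qquad \phi_L(Z)=a_L\int_0^Z\big(1-\omega_L(v)\big)\,dv.
\]
\end{definition}

The operator $\cR$ multiplies a homogeneous polynomial of degree $2k+1$ by $\sum_{j=1}^d(-1)^{j-1}\binom djj^k$. It therefore preserves linear terms and removes the terms of degrees $3,5,\dots,2d-1$.

\begin{observation}\label{obs:phi}
The function $\phi_L$ is odd, nondecreasing and $a_L$-Lipschitz, and $|\phi_L|\le C$. If $L\ge4d$, then
\[
c\min(1,|v|/\sqrt L)^{2d}\le\omega_L(v)\le(|v|/\sqrt L)^{2d},
\]
and $1-\omega_L(v)\ge1/e$ for $|v|\le\sqrt L$.
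\end{observation}
\begin{proof}
The function $\omega_L$ is even with values in $[0,1]$, and $1-\omega_L(v)\le d\,\E e^{-v^2/(2V)}$. Thus $|\phi_L|\le da_L\E\sqrt{\pi V/2}\le C$. The lower bound on $\omega_L$ holds because $V\le4L$ with probability at least $\frac12$. The upper bound follows from $\E V^{-d}=\prod_{k=1}^d(\ell-2k)^{-1}\le(2/L)^d$. Finally, Jensen's inequality gives $1-\omega_L(v)\ge\E e^{-v^2/(2V)}\ge e^{-v^2/(2\ell-4)}$.
\end{proof}

The next lemma shows that, near the origin, $\cR f_L$ is almost a function of the sum of its arguments.

\begin{lemma}\label{lem:lin}
Let $z\in\mathbb{R}^L$ satisfy $\|z\|_\infty\le\zeta\le1/(2\sqrt d)$, and let $Z=\sum_kz_k$.
\begin{itemize}
\item[\textup{(a)}] If $\|z\|_1\le1$, then $|f_L(z)-a_LZ|\le\|z\|_1^3$ and $|\cR f_L(z)-a_LZ|\le C\|z\|_1^{2d+1}$.
\item[\textup{(b)}] In all cases, $|\cR f_L(z)-\phi_L(Z)|\le C\zeta^2\min(1,\zeta+|Z|/\sqrt L)^{2d-1}+Ce^{-L/5}$.
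\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because $|e_j(z)|\le\|z\|_1^j/j!$, and $\cR$ multiplies $e_j$ by a number of absolute value at most $2^dd^{j/2}$.

For (b), assume $z\ne0$ and let $\Psi(v)=\frac1\pi\int w(u)\frac{\sin vu}u\,du$. Comparing linear terms in \eqref{eq:integral} gives $\int w=\pi a_L$. So $w/(\pi a_L)$ is the density of the rescaled Student variable $G/\sqrt V$, where $G$ is standard normal and independent of $V$. It follows that $\Psi'(v)=a_L\E e^{-v^2/(2V)}$, and the binomial theorem gives $\cR\Psi=\phi_L$. Define
\[
P(s)=\prod_k(1+\im z_ks)-e^{\im Zs},\qquad \Delta(s)=\frac{P(s)-P(-s)}{2\im}.
\]
Since $\Delta=\operatorname{Im}P$ on the real line, \eqref{eq:integral} yields
\begin{equation}\label{eq:diff}
\cR f_L(z)-\phi_L(Z)=\frac1\pi\int_{\mathbb{R}}\frac{w(u)}u\,\cR\Delta(u)\,du.
\end{equation}

Let $q=\|z\|_2\le\zeta\sqrt L$ and $N=|Z|+q$. The inequality $|(1+v)e^{-v}-1|\le|v|^2$, valid for complex $|v|\le1$, gives
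\[
|P(s)|\le|e^{\im Zs}|\,q^2|s|^2e^{q^2|s|^2}\qquad\text{whenever }|s|\,\|z\|_\infty\le1.
\]
We use this twice. For real $|u|\le1$, it gives $|\cR\Delta(u)|\le Cq^2u^2e^{Lu^2/4}$. On the complex disc $|u|\le1/(\sqrt dN)$, it gives $|\cR\Delta(u)|\le Cq^2|u|^2$. The entire function $\Delta$ is odd and has no linear term, so $\cR\Delta(u)/u^{2d+1}$ is entire. By the maximum principle, $|\cR\Delta(u)|\le Cq^2|u|^2(N|u|)^{2d-1}$ on that disc. Together, for real $|u|\le1$,
\[
|\cR\Delta(u)|\le Cq^2u^2\min(1,N|u|)^{2d-1}e^{Lu^2/4}.
\]
As $w(u)\le e^{-Lu^2/3}$ for $|u|\le1$, this range contributes at most $C\frac{q^2}L\min(1,N/\sqrt L)^{2d-1}$ to \eqref{eq:diff}, which is within the first term of (b).

For $|u|>1$, we have $|\cR\Delta(u)|\le C(1+u^2/4)^{L/2}$ and $w(u)\le(1+u^2)^{-L/2}/|u|$. This range contributes at most $C(5/8)^{L/2}\le Ce^{-L/5}$.
\end{proof}

\subsection{The Algorithm}

We use a semidefinite relaxation. Its variables are a vector $b\in\mathbb{R}^m$ and a symmetric matrix $\Sigma$ with unit diagonal, subject to $\Sigma-bb^\top\succeq0$. For each string with $m_i\le M^2$, there is also a \emph{local distribution} on assignments to its revealed positions, whose first and second moments agree with $b$ and $\Sigma$. Let $t_i$ be the probability that the local assignment fails to cover $x_i$, and set $t_i=0$ if $m_i>M^2$. The objective is to minimize $\bar t$.

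The program has polynomial size and a bounded feasible region, with the uniform distributions in its relative interior. For $\eta=1/(5Mn)$, we can therefore compute a feasible solution satisfying
\begin{equation}\label{eq:sdp}
1-\bar t\ge\OPT/n-\eta.
\end{equation}

Write $b=b'+b''$, where $b'$ keeps the entries of absolute value at least $M^{-12}$ and $b''$ keeps the others. Let $g$ be a centered Gaussian vector with covariance $\Sigma-bb^\top$, and let $\hat g$ be obtained by clipping each entry to $[-\ln M,\ln M]$. Set
\[
r=M^{-1/5},\qquad z=r(b'+\hat g),\qquad \zeta=2r\ln M\ge\|z\|_\infty.
\]
Next, let $F_M(v)=\frac1n\sum_{i:\,m_i=M}f_M(v^{(i)})$ and $H_{jk}=\sum_hb_h\,\partial_h\partial_j\partial_kF_M(0)$. Let $\xi,\xi'$ be the vectors that Theorem~\ref{thm:an} returns for $H$.

\begin{definition}\label{def:delta}
Let $\delta$ be the largest of the numbers
\[
\bar B,\qquad |F(b'')|,\qquad \max_{j\in[d]}\big|\E F(\sqrt j\,z)\big|,\qquad \max_{\alpha\in[-1/3,1/3]^3}|F(\alpha_1b+\alpha_2\xi+\alpha_3\xi')|.
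\]
\end{definition}

All these arguments of $F$ lie in $[-1,1]^m$. The algorithm applies Observation~\ref{obs:round} to $b''$, to polynomially many samples of each $\sqrt j\,z$, and to a grid of values of $\alpha$, and returns the best center found.

On the cube, $F$ is $m$-Lipschitz in the maximum norm, so polynomial precision and a grid of polynomial size suffice. Since $|F|\le1$, each sample satisfies $|F(\sqrt j\,z)|\ge|\E F(\sqrt j\,z)|-\eta$ with probability at least $\eta/2$. With high probability, the algorithm thus covers at least a $\frac12(1+\delta)-\eta$ fraction of the strings. It remains to bound $\delta$ from below.

\subsection{Analysis}

For each string, define
\[
Y_i=\tfrac1r\,\E\,\cR f_{m_i}(z^{(i)})+f_{m_i}\big((b'')^{(i)}\big).
\]
By Definition~\ref{def:delta},
\begin{equation}\label{eq:upper}
\bar Y\le(2^d/r+1)\,\delta.
\end{equation}

We bound each $Y_i$ from below. When a string with a local distribution is fixed, we write $L=m_i$ and $t=t_i$. We let $X\in\{-1,1\}^L$ be the local assignment multiplied entrywise by $x_i$, and $S=\sum_kX_k$. Let $\mu$ and $\sigma^2$ be the mean and variance of $S$. Then $\mu=\mu'+\mu''$, where $\mu'$ and $\mu''$ are the sums of the entries of $(b')^{(i)}$ and $(b'')^{(i)}$.

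Without clipping, the entries of $z^{(i)}$ would sum to $r(\mu'+\sigma G)$ with $G$ standard normal. Clipping affects them with probability at most $2M^2e^{-(\ln M)^2/2}$. Put
\[
\nu=r\sqrt{(\mu'^2+\sigma^2)/L}.
\]
Lemma~\ref{lem:lin}(b), the boundedness of $\phi_L$, and the bound $\E|r(\mu'+\sigma G)/\sqrt L|^{2d-1}\le C\nu^{2d-1}$ show that for $M^{1/10}<L\le M^2$,
\begin{equation}\label{eq:gauss}
\big|\E\,\cR f_L(z^{(i)})-\E\,\phi_L\big(r(\mu'+\sigma G)\big)\big|\le C\zeta^2\min(1,\zeta+\nu)^{2d-1}+M^{-40}.
\end{equation}

\begin{lemma}\label{lem:strict}
Let $x_i$ be strict, and let $A=\E\max(S,0)$ and $D=\E\max(-S,0)$. Then
\[
Y_i\ge a_L\big(\min(A,2)-D\big)-M^{-9}\|b^{(i)}\|_2^2.
\]
\end{lemma}
\begin{proof}
Note that $\mu=A-D\ge\min(A,2)-D$ and $|\mu''|\le\|(b'')^{(i)}\|_1\le M^{-11}$. Lemma~\ref{lem:lin}(a) and the Cauchy--Schwarz inequality give
\[
\big|f_L\big((b'')^{(i)}\big)-a_L\mu''\big|\le M^{-10}\|b^{(i)}\|_2^2.
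\]
If $(b')^{(i)}=0$, then $z^{(i)}$ has a symmetric distribution, the first term of $Y_i$ is exactly zero, and $\mu=\mu''$. The lemma follows. Otherwise $\|b^{(i)}\|_2^2\ge M^{-24}$, so it suffices to prove
\begin{equation}\label{eq:goal}
\tfrac1r\,\E\,\cR f_L(z^{(i)})+a_L\mu''\ge a_L\big(\min(A,2)-D\big)-CM^{-35}.
\end{equation}

If $L\le M^{1/10}$, then $\|z^{(i)}\|_1\le M^{-0.09}$. As $\E\hat g=0$, Lemma~\ref{lem:lin}(a) shows that the left side of \eqref{eq:goal} is $a_L\mu+O(M^{-35})$, as required.

Now let $L>M^{1/10}$, and let $U$ be uniform on $[0,1]$ and independent of $G$. Since $\E\phi_L(r\sigma G)=0$,
\[
\E\,\phi_L\big(r(\mu'+\sigma G)\big)=ra_L\mu'(1-\theta),\qquad\text{where }\theta=\E\,\omega_L\big(r(U\mu'+\sigma G)\big)\in[0,1].
\]
If $\nu\le M^{-0.01}$, then $\theta\le C\nu^{2d}\le CM^{-40}$ by Observation~\ref{obs:phi}. By \eqref{eq:gauss}, the left side of \eqref{eq:goal} is again $a_L\mu+O(M^{-35})$.

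We are left with $\nu>M^{-0.01}$. Writing $\nu_1=\min(1,\nu)$, we claim that
\begin{equation}\label{eq:three}
\theta\ge c\nu_1^{2d},\qquad 1-\theta\ge c\min(1,\nu^{-2}),\qquad A+D\ge\tfrac14\nu^2M^{0.4}.
\end{equation}
With constant probability, $U\ge\frac12$, $|G|\ge\frac12$ and $G\mu'\ge0$, in which case $r|U\mu'+\sigma G|\ge\nu\sqrt L/2$. With probability at least $c\min(1,\nu^{-2})$, both $U$ and $|G|$ are at most $1/(2\nu)$, in which case $r|U\mu'+\sigma G|\le\sqrt L$. Observation~\ref{obs:phi} now gives the first two inequalities. The third holds because $1\le|S|\le L$, and so
\[
\mu'^2+\sigma^2\le2\,\E S^2+2\le4\,\E S^2\le4L(A+D).
\]

Divided by $ra_L$, the first error term in \eqref{eq:gauss} is at most $Cr\sqrt M(\ln M)^2\nu_1^{2d-1}$. By \eqref{eq:three} and $\nu_1>M^{-0.01}$, this is at most $M^{0.33}\theta$. Up to $O(M^{-35})$, the left side of \eqref{eq:goal} is therefore at least $a_L$ times
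\[
\mu(1-\theta)+\theta\mu''-M^{0.33}\theta\ \ge\ \big[(1-\theta)A+\theta(D-M^{0.34})\big]-D.
\]
If $D\ge A$, then $D\ge M^{0.38}/8\ge M^{0.34}+2$, so the bracket is at least $\min(A,2)$. If $A>D$, then \eqref{eq:three} gives $(1-\theta)A\ge c\nu_1^2M^{0.4}\ge cM^{0.38}$, so the bracket is at least $2$.
\end{proof}

\begin{lemma}\label{lem:lenient}
Let $K=M^{0.48}$. If $x_i$ is lenient, then $Y_i\ge-\frac12KB_i-\frac12\sqrt M\,t_i$.
\end{lemma}
\begin{proof}
We always have $|Y_i|\le2^d/r+1\le CM^{0.2}$, which suffices if $B_i\ge M^{-1/4}$ or $t_i\ge\frac12$. Assume that neither holds. Observation~\ref{obs:bonus} gives $L\ge c\sqrt M$ and $\epsilon\sqrt L\le CB_i$. In both settings it follows that $L\le M^2$, so the string has a local distribution.

Since $\Pr[S\ge-\epsilon L]=1-t>\frac12$, Cantelli's inequality gives $\mu\ge-\epsilon L-\sigma\sqrt{2t}$. Also $\|(b'')^{(i)}\|_1\le M^{-10}$, so $|\mu''|\le M^{-10}$ and $|f_L((b'')^{(i)})|\le2M^{-10}$. By Observation~\ref{obs:phi},
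\begin{align*}
\E\,\phi_L\big(r(\mu'+\sigma G)\big)
&\ge\E\,\phi_L\big(r\sigma(G-\sqrt{2t})\big)-ra_L(\epsilon L+M^{-10})\\
&\ge-C\sqrt t-r(CB_i+M^{-10}).
\end{align*}
The second step uses that $\phi_L$ is odd and bounded, and that $G$ and $G-\sqrt{2t}$ are at total variation distance at most $\sqrt t$. With \eqref{eq:gauss}, we obtain
\[
Y_i\ge-C\big(M^{0.2}\sqrt t+B_i+r(\ln M)^2\big)\ge-C\big(M^{0.45}t+B_i+M^{-0.05}\big).
\]
The lemma follows because $KB_i\ge cM^{-0.02}$.
\end{proof}

To combine the two lemmas, we measure how far each string is from the extremal case. If $m_i=M$, set $p_i=\Pr[S\notin\{1,-M\}]$ and $W_i=\|b^{(i)}\|_2^2$. Otherwise, set $p_i=1$ and $W_i=0$.

\begin{lemma}\label{lem:point}
Every string satisfies $Y_i+KB_i\ge a_M\big(1-(M+1)t_i\big)+M^{-2}p_i-M^{-9}W_i$.
\end{lemma}
\begin{proof}
If $L=M$, then $\min(A,2)\ge1-t+\Pr[S\ge3]$ and $D\le Mt-\Pr[-M<S<0]$. Hence $\min(A,2)-D\ge1-(M+1)t+p_i$, and Lemma~\ref{lem:strict} gives the claim.

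If the string is strict and $L\le M-2$, then $\min(A,2)-D\ge1-(L+1)t$. By \eqref{eq:coeffs},
\[
a_L\big(1-(L+1)t\big)-a_M\big(1-(M+1)t\big)=(1-t)(a_L-a_M)+t(Ma_M-La_L)\ge\frac{a_M}M.
\]
This exceeds $M^{-2}+M^{-9}\|b^{(i)}\|_2^2$, so Lemma~\ref{lem:strict} again suffices.

If the string is lenient, apply Lemma~\ref{lem:lenient} together with $\frac12KB_i\ge a_M+M^{-2}$ and $(M+1)a_M\ge\frac12\sqrt M$.
\end{proof}

The only loss in Lemma~\ref{lem:point} is the term $W_i$. We now show that it is controlled by the other quantities.

\begin{lemma}\label{lem:cubic}
$\bar W\le M^5(\delta+\bar p)$.
\end{lemma}
\begin{proof}
Fix a string with $m_i=M$. For $h\in[M]$, let $Q_h$ be the sum of $X_jX_k$ over ordered pairs $(j,k)$ with $h,j,k$ distinct, so that $Q_h=(S-X_h)^2-(M-1)$. Substituting $S=1$, or $S=-M$ and $X_h=-1$, shows that
\[
Q_h=-(M-3)S-2X_h\qquad\text{whenever }S\in\{1,-M\}.
\]
In every other case the two sides differ by at most $2M^2$. Since $\E X=b^{(i)}$,
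\[
-\sum_hb^{(i)}_h\,\E Q_h\ge(M-3)\mu^2+2W_i-2M^3p_i\ge2(W_i-M^3p_i).
\]
The string contributes $\frac1n\hat f_M(3)\sum_hb^{(i)}_h\E Q_h$ to $\sum_{j,k}H_{jk}\Sigma_{jk}$. Summing over the strings and using \eqref{eq:coeffs}, we get
\[
\sum_{j,k}H_{jk}\Sigma_{jk}\ge\frac{2a_M}{M-2}\,(\bar W-M^3\bar p).
\]
As $\Sigma$ is a Gram matrix of unit vectors, the left side is at most $C\xi^\top H\xi'$.

The number $\xi^\top H\xi'$ is the coefficient of $\alpha_1\alpha_2\alpha_3$ in $F_M(\alpha_1b+\alpha_2\xi+\alpha_3\xi')$. This polynomial has degree at most $M$. Its absolute value on $[-\frac13,\frac13]^3$ is at most $\delta+\bar p$, because $|F-F_M|\le\bar p$ on the cube. Bernstein's inequality states that $|P'(0)|\le M\max_{[-1,1]}|P|$ for every polynomial $P$ of degree at most $M$. Applying it in each variable gives $\xi^\top H\xi'\le(3M)^3(\delta+\bar p)$. Hence $\bar W\le M^3\bar p+CM^{4.5}(\delta+\bar p)$.
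\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound was proved at the start of the section. For the algorithm, let $\beta=1-(M+1)\bar t$. Averaging Lemma~\ref{lem:point} and applying \eqref{eq:upper} and Lemma~\ref{lem:cubic}, we obtain
\[
(2^d/r+1+K)\,\delta\ge a_M\beta+M^{-2}\bar p-M^{-4}(\delta+\bar p).
\]
Thus $a_M\beta\le2K\delta$, and so $\beta\le4M^{0.98}\delta\le M\delta$. By \eqref{eq:sdp}, the number of strings covered by the algorithm is, with high probability, at least
\[
\frac n2\Big(1+\frac\beta M\Big)-\eta n=\frac{M+1}{2M}(1-\bar t)\,n-\eta n\ge\frac{M+1}{2M}\OPT-\frac2{5M}.
\]
Both the number of covered strings and $\frac{M+1}{2M}\OPT$ are integer multiples of $\frac1{2M}$. Since $\frac2{5M}<\frac1{2M}$, the last term can be dropped.
\end{proof}

\section{Special Case: Fully Coverable Instances}

Theorem~\ref{thm:chis} allows the best center to leave about a $\frac1{M+1}$ fraction of the strings uncovered. We now show that, for small $\epsilon$, it remains hard to cover much more than half of the strings when all of them can be covered.

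\begin{proof}[Proof of Theorem~\ref{thm:full}]
Take an instance of Theorem~\ref{thm:split}, with colors $\pm1$. For each set, introduce two fresh $\pm1$ variables, and write the equation stating that they and the four colors sum to zero. It can be satisfied exactly when the set is not monochromatic.

Make $q=\lceil1/(3\epsilon)\rceil-1$ copies of this system on disjoint variables. For every choice of one equation from each copy and every $s\in\{-1,1\}^q$, create a string with value $s_j$ on the six variables of the $j$-th chosen equation, and no other revealed entries. As $q$ is constant, there are polynomially many strings.

Fix a center, and let $v_j$ be the sum of its values on the $j$-th chosen equation. Each $v_j$ is even and $6q\epsilon<2$, so the string is covered if and only if $\sum_js_jv_j\ge0$. If some coloring leaves no set monochromatic, then some center makes every $v_j$ zero and covers all strings.

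In the other case of Theorem~\ref{thm:split}, fix any center and choose a string uniformly at random. The number $N$ of nonzero $v_j$ stochastically dominates $\mathrm{Bin}(q,\frac1{10})$. Conditional on the equations, the Littlewood--Offord inequality of \citet{Erd} bounds the probability that $\sum_js_jv_j=0$ by $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$. By the symmetry $s\mapsto-s$, the covered fraction is at most
\[
\frac12+\frac12\sqrt{\E\,\frac1{N+1}}\le\frac12+\frac12\sqrt{\frac{10}{q+1}}\le\frac12+3\sqrt\epsilon.
\]

For the algorithm, let $M$ be the largest odd integer below $1/\epsilon$. By linear programming, find a product distribution on centers under which each string $x_i$ has at least $\lceil\tau m_i\rceil$ agreements in expectation. One exists because the instance is fully coverable.

Consider a string, and write $L=m_i$ and $k=\lceil\tau L\rceil$. Among sums of $L$ independent Bernoulli variables with integer mean $k$, the binomial is the least likely to reach $k$ \citep{Hoe}. By monotonicity, the string is covered with probability at least $\Pr[\mathrm{Bin}(L,k/L)\ge k]$. This is at least $\frac12$, since an integer mean of a binomial variable is a median. For a strict string we have $k=(L+1)/2$, and the bound equals
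\[
\frac12+\frac12f_L\big(\tfrac1L,\dots,\tfrac1L\big)=\frac12+\frac{La_L}2\int_0^{1/L}(1-\alpha^2)^{(L-1)/2}\,d\alpha\ge\frac12+\frac{a_L}4.
\]
A uniformly random center covers each strict string with probability $\frac12$, and each lenient string with probability at least $\frac12+cM^{-1/2}$ by Observation~\ref{obs:bonus}. The equal mixture of the two distributions therefore covers every string with probability at least $\frac12+cM^{-1/2}\ge\frac12+c\sqrt\epsilon$. We derandomize both by conditional expectations and return the better center.
\end{proof}

\section{Discussion and Future Work}

The main limitation of Theorem~\ref{thm:main} is that $M$ must be very large; we have not tried to optimize the constants. The formula cannot hold for $0<\tau\le\frac13$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, as it would give the factor $1$ for an APX-hard problem. We leave open whether it holds for every odd $M\ge3$, that is, for every $\tau\in(\frac13,\frac12)$.

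Two further questions concern the optimal constant in front of $\sqrt\epsilon$ in Theorem~\ref{thm:full}, and the best achievable coverage when $\OPT/n$ lies between $\frac M{M+1}$ and $1$.

\end{document}
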